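\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\vol}{\operatorname{vol}}

\title{Exact Estimation Limit and Bode Inequality for Stationary Output Feedback Loops of Non-Minimum Phase Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of unstable internal dynamics for a nonlinear system in normal form whose chain of integrators is disturbed by white noise of intensity $r$. We allow any smooth finite-dimensional output feedback controller for which the closed loop is stationary and ergodic, certain moments are finite, and the internal state has a conditional density given the remaining states. We show that the least mean-square error in estimating the term that drives the chain is exactly $2r(\Lambda-h)$. Here $\Lambda$ is the sum of the positive Lyapunov exponents of the internal dynamics along the closed-loop motion, and $h$ is their entropy given the whole measured path. No hyperbolicity, observability, or small-noise condition is used. The entropy vanishes if the internal dynamics are affine in the internal state, are scalar, or satisfy a global hyperbolicity condition. Under further moment conditions, a Kalman filter attains the limit for systems that are affine in the internal state, and a nonlinear version of Bode's sensitivity integral holds as an inequality. An example is worked out in closed form.
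\end{abstract}

\section{Introduction}

Output feedback control of nonlinear systems with unstable zero dynamics has been studied mostly from the side of design. Paper \cite{isidori} reduces semi-global stabilization to the stabilization of an auxiliary system, and \cite{nazrulla} carries out this reduction with an extended high-gain observer. Boker and Khalil \cite{bk13,bk16} use such an observer to recover the term through which the internal state drives the output. They treat this term as a virtual output and pass it to an extended Kalman filter. Their results are semi-global for systems that are affine in the internal state, and local for the general normal form. Later designs weaken the observability requirements \cite{andrieu} or combine several observers to handle uncertainty \cite{santos}.

These results do not say what the unstable zero dynamics cost. Differentiation of the output yields the virtual output exactly only if no disturbance is added to it. Otherwise the two must be separated, and one would like to know how well any observer can do this. For linear systems the answer is classical. Zeros in the open right-half plane prevent perfect estimation \cite{kwakernaak} and determine the limiting error \cite{braslavsky}. If the disturbance is white with intensity $r$, the least error variance of the virtual output is $2r$ times the sum of those zeros. The counterpart for poles is Bode's sensitivity integral \cite{freudenberg}.

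There are several extensions of these laws. Paper \cite{seron} treats cheap control of nonlinear systems under state feedback. Papers \cite{iglesias} and \cite{zang} extend Bode's integral to linear time-varying systems and to a class of stable nonlinear systems, respectively. Paper \cite{martins} allows arbitrary causal controllers for a linear plant. Papers \cite{mehta}, \cite{yu} and \cite{wan} express feedback limitations through the entropy or the error of a nonlinear filter and evaluate them in special cases. For nonlinear plants controlled over a channel, \cite{yuksel} and \cite{garcia} bound the required capacity by a mean rate of volume growth, in which contraction can offset expansion. Paper \cite{kawan} bounds the data rate needed for set invariance by an expansion rate minus an entropy, under a partial hyperbolicity condition. We are not aware of an exact formula for a general nonlinear feedback loop.

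In this work, we prove such a formula for the normal form with internal dynamics that are nonlinear in the internal state. We assume that the closed loop is stationary and ergodic, that some moments are finite, and that the internal state has a conditional density given the remaining states. Then the least mean-square error $J$ in estimating the virtual output satisfies
\begin{equation}\label{law}
\frac{J}{2r}+h=\Lambda .
\end{equation}
The number $\Lambda$ is the sum of the positive Lyapunov exponents of the internal dynamics along the closed-loop motion. The number $h$ is the rate at which these dynamics produce information that the measured signals never reveal. We prove that $h=0$ for three classes of systems, one of which contains the systems of \cite{bk16}. With additional second-moment conditions, we also show that the filter of \cite{bk16}, given the exact output derivatives and zero process weight, attains $J$, and we deduce from \eqref{law} a Bode inequality for nonlinear plants under nonlinear controllers. As in Bode's theorem, stability of the loop is a hypothesis.

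The proof joins two existing lines of argument. The first is the relation between information and causal estimation error due to Duncan \cite{duncan} and to Kadota, Zakai and Ziv \cite{kzz}. The second is the theory of Pesin's entropy formula, from which we adapt Ruelle's counting argument \cite{ruelle} and Ma\~n\'e's partition with a mesh that depends on a return time \cite{mane}. In the entropy formula for random flows \cite{ly}, the future forcing is independent of the state. Under feedback it is not, and the first term of \eqref{law} measures the difference.

Section \ref{s2} states the problem and collects the facts needed about exponents, information, and entropy. Section \ref{s3} contains three theorems and their proofs. An example is given in Section \ref{s4} and conclusions in Section \ref{s5}.

\section{Preliminaries}\label{s2}

\subsection{Problem Formulation}

The plant is
\begin{align}
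\dot\eta&=q(\eta,\xi,u),\label{p1}\\
d\xi&=A\xi\,dt+B\,[\,b(\eta,\xi,u)\,dt+\sqrt r\,dW\,],\label{p2}\\
y&=C\xi ,\label{p3}
\end{align}
with internal state $\eta\in R^k$, scalar output $y$, and control $u$. The triple $(A,B,C)$ is a chain of $\rho$ integrators, so that $\xi_i=y^{(i-1)}$. The process $W$ is a standard scalar Brownian motion and $r>0$ is a constant. Apart from the disturbance, the systems of \cite{bk16} are those with
\begin{equation}\label{affine}
q=A_1(\xi,u)\eta+\phi_0(\xi,u),\qquad b=C_1(\xi,u)\eta+a(\xi,u).
\end{equation}
Their virtual output $C_1\eta$ differs from $b$ by a known signal, so estimating one is the same as estimating the other.

The controller has a finite-dimensional state $z$ and takes the form
\begin{equation}\label{ctrl}
dz=F_0(\xi,z)\,dt+F_1(\xi,z)\,d\xi_\rho,\qquad u=\gamma(\xi,z),
\end{equation}
in the sense of It\^o. It may use the exact derivatives of $y$. Controllers that use only $y$, including those built on high-gain observers, are special cases. We collect the known signals in $w=(\xi,z)$, regard $q$ and $b$ as functions of $(\eta,w)$, and write $b_t=b(\eta(t),w(t))$.

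\begin{assumption}\label{a1}
The functions $q$, $b$, $F_0$, $F_1$ and $\gamma$ are twice continuously differentiable.
\end{assumption}

With subscripts denoting partial derivatives, put
\[
\ell(t)=1+\max_{|x-\eta(t)|\le1}\big(\|q_\eta(x,w(t))\|+\|q_{\eta\eta}(x,w(t))\|\big).
\]

\begin{assumption}\label{a2}
The closed loop has a stationary ergodic solution $(\eta(t),w(t))$, $t\in R$, for which $\E\log(1+|\eta(0)|)$, $\E b_0^2$ and $\E\ell(0)$ are finite.
\end{assumption}

All probabilities refer to this solution on its path space. Let $\F_t$ be the $\sigma$-algebra generated by $(\eta,w)$ up to time $t$. As usual for a solution, the increments of $W$ after $t$ are independent of $\F_t$. Let $\Y_{s,t}$ be generated by $w$ on $[s,t]$, and let $\Y=\Y_{-\infty,\infty}$. All $\sigma$-algebras are taken modulo null sets. By pathwise uniqueness in \eqref{ctrl}, $\Y_{s,t}$ is also generated by $w(s)$ and the increments of $\xi_\rho$ on $[s,t]$.

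\begin{assumption}\label{a3}
The conditional law of $\eta(0)$ given $w(0)$ has a Lebesgue density $p(\,\cdot\,|w(0))$.
\end{assumption}

\begin{remark}
Assumption \ref{a3} holds whenever the stationary law of $(\eta,w)$ has a density. This is the case for a $C^\infty$ closed loop that satisfies H\"ormander's bracket condition \cite{hormander}, and in particular for a linear closed loop that is controllable from the disturbance.
\end{remark}

We want to compute
\begin{equation}\label{J}
J=\E\big(b_0-\E[b_0\,|\,\Y_{-\infty,0}]\big)^2 .
\end{equation}
This is the least mean-square error over all estimators of $b$ that use the past of the output, the input, and the controller state. The estimator may be nonlinear and infinite dimensional.

\subsection{Lyapunov Exponents}

Given the path of $w$, let $\varphi_{t,s}$ be the local flow of $\dot x=q(x,w(t))$ from time $s$ to time $t$. Let $\Phi(t,s)$ be the transition matrix of
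\[
\dot v=q_\eta(\eta(t),w(t))\,v,
\]
and let $s_1(t)\ge\dots\ge s_k(t)$ be the singular values of $\Phi(t,0)$. Since $\E\ell(0)<\infty$, the multiplicative ergodic theorem \cite[Chs.~3 and 5]{arnold} gives the following facts.

There are constants $\lambda_1\ge\dots\ge\lambda_k$ such that $t^{-1}\log s_i(t)\to\lambda_i$ almost surely and in $L^1$ as $t\to\infty$. Almost surely, $R^k$ has a basis of unit vectors $v_i$ with $t^{-1}\log|\Phi(t,0)v_i|\to\lambda_i$. Define
\[
\Lambda=\sum_{i=1}^k\max\{\lambda_i,0\}.
\]
Suppose that $k_u\ge1$ of the exponents are positive. Then there is a stationary splitting $R^k=E^u(t)\oplus E^s(t)$, invariant under $\Phi$, with $\dim E^u=k_u$. Almost surely, the least singular value of $\Phi(t,0)|_{E^u(0)}$ has exponential growth rate $\lambda_{k_u}$, the absolute value of its determinant has rate $\Lambda$, and the norm of $\Phi(t,0)|_{E^s(0)}$ has rate at most zero.

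The next lemma compares the flow with its linearization.

\begin{lemma}\label{l1}
Let $s<t$ and $M=\int_s^t\ell(\tau)\,d\tau$. Let $Q$ be a cube that contains $\eta(s)$ and has diameter $\varrho\le e^{-3M}$. Then $\varphi_{t,s}$ is defined on $Q$, and
\[
|\varphi_{t,s}(x)-\varphi_{t,s}(x')-\Phi(t,s)(x-x')|\le\varrho\,e^{3M}|x-x'|,\qquad x,x'\in Q .
\]
\end{lemma}

\noindent\emph{Proof.} For $x\in Q$, Gronwall's inequality gives $|\varphi_{\tau,s}(x)-\eta(\tau)|\le e^M\varrho<1$ on $[s,t]$, so the solution exists there. By variation of constants,
\[
\|D\varphi_{t,s}(x)-\Phi(t,s)\|\le\int_s^t\|\Phi(t,\tau)\|\,\ell(\tau)\,e^M\varrho\,\|D\varphi_{\tau,s}(x)\|\,d\tau\le Me^{2M}\varrho\le e^{3M}\varrho .
\]
Now integrate along the segment from $x'$ to $x$. \hfill$\Box$

\subsection{Information and Entropy}

We write $H(\cdot|\cdot)$ for conditional Shannon entropy and $I(\cdot\,;\cdot|\cdot)$ for conditional mutual information, with natural logarithms. The following lemma is the formula of \cite{duncan,kzz} in conditional form.

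\begin{lemma}\label{l2}
Let $0\le s<T$ and let $\G$ be a $\sigma$-algebra with $\Y_{0,s}\subset\G\subset\F_s$. Then
\[
I(\eta(0);\Y_{s,T}\,|\,\G)=\frac1{2r}\int_s^T\E\big(b_t-\E[b_t\,|\,\G\vee\Y_{s,t}]\big)^2dt .
\]
\end{lemma}

\noindent\emph{Proof.} We use the following consequence of the innovation theorem and Girsanov's formula \cite[Ch.~7]{ls}. If $dv=b_t\,dt+\sqrt r\,dW$, $v(s)=0$, and $b$ is adapted with $\E\int_s^Tb_t^2dt<\infty$, then the relative entropy of the law of $v$ with respect to that of Brownian motion of intensity $r$ is $(2r)^{-1}\int_s^T\E\hat b_t^2\,dt$. Here $\hat b_t$ is the conditional mean of $b_t$ given the past of $v$.

Apply this to $v=\xi_\rho-\xi_\rho(s)$, first conditionally on $\G\vee\sigma(\eta(0))$ and then conditionally on $\G$. The mutual information is the difference of the two mean relative entropies. In the first case $\hat b_t=b_t$, because $\eta(t)=\varphi_{t,0}(\eta(0))$. In the second case $\hat b_t=\E[b_t|\G\vee\Y_{s,t}]$, and $\E b_t^2-\E\hat b_t^2=\E(b_t-\hat b_t)^2$. \hfill$\Box$

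\medskip
Take $s=0$ and $\G=\sigma(w(0))$. By stationarity, the integrand equals $\E(b_0-\E[b_0|\Y_{-t,0}])^2$, which decreases to $J$. Hence
\begin{equation}\label{rate}
\lim_{T\to\infty}\frac1T\,I(\eta(0);\Y_{0,T}\,|\,w(0))=\frac J{2r}.
\end{equation}

By a \emph{symbol} we mean a measurable function $U$ of the whole path of $(\eta,w)$ that takes countably many values and has $H(U)<\infty$. Given an integer sampling period $n\ge1$, let $U_j$ be the value of $U$ on the path shifted by $jn$. Define
\begin{equation}\label{h}
h_n(U)=\lim_{N\to\infty}\frac1N H(U_0,\dots,U_{N-1}\,|\,\Y),\qquad h=\sup_Uh_1(U).
\end{equation}
The limit exists by subadditivity. The number $h$ is the Kolmogorov--Sinai entropy of the closed loop relative to $w$. The conditioning in \eqref{h} includes the future of $w$.

For $\delta=2^{-i}$, $i\ge0$, let $Z^\delta$ be the half-open dyadic cube of side $\delta$ that contains $\eta(0)$. This is a symbol. Indeed, comparison with probability weights proportional to $(1+|x|)^{-k-1}$ on the lattice shows that $H(Z^\delta)$ is finite when $\E\log(1+|\eta(0)|)$ is.

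\begin{lemma}\label{l3}
Let $n\ge1$ be an integer.
\begin{enumerate}
\item[(i)] $\sup_Uh_n(U)=nh$.
\item[(ii)] If $U^1,U^2,\dots$ are symbols whose $\sigma$-algebras increase to $\sigma(\eta(0))$, then $h_n(U^i)\to nh$. In particular, $h_n(Z^\delta)\to nh$ as $\delta\to0$.
\item[(iii)] For a symbol $U$, let $\mathcal I_N(U)=I(\eta(0);\Y_{0,Nn},U_0,\dots,U_N\,|\,w(0))$. Then
\[
\limsup_{N\to\infty}\frac{\mathcal I_N(U)}{Nn}\le\frac J{2r}+\frac{h_n(U)}n .
\]
If $U$ is a function of $\eta(0)$, the limit exists and equality holds.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} (i) Discarding samples gives $h_n(U)\le nh_1(U)$. Conversely, the symbol that lists the values of $U$ at the times $0,\dots,n-1$ has $h_n$ equal to $nh_1(U)$.

(ii) The whole path is determined by $\eta(0)$ and $w$, so $H(U|U^i,\Y)\to0$ for every symbol $U$. The claim follows from (i) and the inequality $h_n(U)\le h_n(U^i)+H(U|U^i,\Y)$.

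(iii) By the chain rule,
\[
\mathcal I_N(U)\le I(\eta(0);\Y_{0,Nn}\,|\,w(0))+H(U_0,\dots,U_N\,|\,\Y_{0,Nn}).
\]
If $U$ is a function of $\eta(0)$, then $U_0,\dots,U_N$ are determined by $\eta(0)$ and $\Y_{0,Nn}$, and equality holds. In view of \eqref{rate}, it remains to show that the last term, divided by $N$, tends to $h_n(U)$. Its lower limit is at least $h_n(U)$ because $\Y_{0,Nn}\subset\Y$. For the upper limit, fix integers $L$ and $\tau$ and cut $\{0,\dots,N\}$ into blocks of length $L$. For all but a bounded number of blocks, the interval of radius $\tau$ around the starting time of the block lies in $[0,Nn]$. So the upper limit is at most $L^{-1}H(U_0,\dots,U_{L-1}|\Y_{-\tau,\tau})$. Let $\tau\to\infty$ and then $L\to\infty$. \hfill$\Box$

\section{Main Result}\label{s3}

\subsection{Estimation Limit}

\begin{theorem}\label{t1}
Let the closed loop \eqref{p1}--\eqref{p3}, \eqref{ctrl} satisfy Assumptions \ref{a1} and \ref{a2}. Then $h$ is finite and $J\le2r(\Lambda-h)$. If Assumption \ref{a3} also holds, then
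\begin{equation}\label{main}
J=2r(\Lambda-h).
\end{equation}
\end{theorem}

\begin{remark}
Two classical formulas are extreme cases of \eqref{main}. For a linear time-invariant plant, the $\lambda_i$ are the real parts of the zeros and $h=0$ by Theorem \ref{t2} below, so we recover the linear estimation limit. If $b$ does not depend on $\eta$, then $J=0$, and \eqref{main} becomes Pesin's formula $h=\Lambda$ for a randomly forced flow; compare \cite{ly}. In general, the internal dynamics generate information at the rate $\Lambda$. The output reveals it at the rate $J/(2r)$, and the rest stays hidden.
\end{remark}

\begin{remark}
If $\Lambda=0$, then $J=0$ even without Assumption \ref{a3}. If \eqref{main} holds with $\Lambda>h$, every causal attempt to cancel $b$ leaves a residual of mean square at least $2r(\Lambda-h)$, whatever the gain and the order of the observer. Assumption \ref{a3} cannot be dropped from \eqref{main}: for $\dot\eta=\eta$, the stationary solution $\eta\equiv0$ has $J=h=0$ and $\Lambda=1$.
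\end{remark}

\subsection{Proof of Theorem 1}

We bound the information $\mathcal I_N$ of Lemma \ref{l3} from above and from below, using two different symbols.

\medskip
\noindent\textbf{1- The inequality $J/(2r)+h\le\Lambda$.}

Fix $n$ and $\delta$. Let $Z_j$ be the dyadic cube of side $\delta$ that contains $\eta(jn)$, and let $\G_j=\Y_{0,jn}\vee\sigma(Z_0,\dots,Z_j)$. Applying the chain rule in the order of time gives
\begin{equation}\label{chain}
\mathcal I_N(Z^\delta)\le H(Z_0)+\sum_{j=0}^{N-1}\Big[I(\eta(0);\Y_{jn,(j+1)n}\,|\,\G_j)+H(Z_{j+1}\,|\,\G_j\vee\Y_{jn,(j+1)n})\Big].
\end{equation}
Lemma \ref{l2} applies to the first term in the bracket because $\Y_{0,jn}\subset\G_j\subset\F_{jn}$. Conditioning on less can only increase the error. By stationarity, this term is therefore at most
\[
\epsilon(\delta)=\frac1{2r}\int_0^n\E\big(b_t-\E[b_t\,|\,Z_0,\Y_{0,t}]\big)^2dt .
\]
The variable $b_t$ is determined by $\eta(0)$ and $\Y_{0,t}$. Martingale convergence and dominated convergence show that $\epsilon(\delta)\to0$ as $\delta\to0$.

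The second term in the bracket is at most $H(Z_1|Z_0,\Y_{0,n})$. Put $M=\int_0^n\ell\,dt$, and let $m$ be the least nonnegative integer with $\sqrt k\,\delta2^{-m}\le e^{-3M}$. Let $Q$ be the dyadic cube of side $\delta2^{-m}$ that contains $\eta(0)$. Let $\nu$ be the number of dyadic cubes of side $\delta$ that meet $\varphi_{n,0}(Q)$. These cubes are determined by $Q$ and $\Y_{0,n}$, and $Z_1$ is one of them. Given $Z_0$ and $m$, there are $2^{km}$ choices for $Q$. Hence
\begin{equation}\label{count}
H(Z_1\,|\,Z_0,\Y_{0,n})\le H(m)+(k\log2)\,\E m+\E\log\nu .
\end{equation}
Since $\E M<\infty$, we have $\E m\to0$ as $\delta\to0$. Then $H(m)\to0$ as well, because a nonnegative integer variable with mean $\bar m$ has entropy at most $(1+\bar m)\log(1+\bar m)-\bar m\log\bar m$.

By Lemma \ref{l1}, $\varphi_{n,0}(Q)$ lies in a rectangular box with half-sides $\sqrt k\,\delta\,(s_i(n)+1)$. Every cube counted by $\nu$ lies in the concentric box with half-sides $\sqrt k\,\delta\,(s_i(n)+2)$. Comparing volumes, we get
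\[
\nu\le(6\sqrt k)^k\prod_{i=1}^k\max\{1,s_i(n)\}.
\]
Insert these bounds in \eqref{chain} and divide by $Nn$. Let $N\to\infty$ and then $\delta\to0$. Parts (iii) and (ii) of Lemma \ref{l3} yield
\[
\frac J{2r}+h\le\frac{k\log(6\sqrt k)}n+\frac1n\sum_{i=1}^k\E\max\{0,\log s_i(n)\}.
\]
The right-hand side tends to $\Lambda$ as $n\to\infty$.

\medskip
\noindent\textbf{2- The inequality $J/(2r)+h\ge\Lambda$ under Assumption \ref{a3}.}

We may assume that $\Lambda>0$. The plan is to construct a symbol whose values, together with $w$, confine $\eta(0)$ to a set of exponentially small volume.

\emph{Good times.} Write $\lambda=\lambda_{k_u}>0$ and fix $K>1$. Let $\pi_t$ be the projection onto $E^u(t)$ along $E^s(t)$. Call the time $t$ good if
\[
\|\pi_t\|\le K,\qquad\|I_k-\pi_t\|\le K,\qquad p(\eta(t)|w(t))\le K,
\]
and, for all $\tau\ge0$,
\begin{equation}\label{good}
\begin{aligned}
|\Phi(t+\tau,t)v|&\ge K^{-1}e^{2\lambda\tau/3}|v|,&&v\in E^u(t),\\
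|\Phi(t+\tau,t)v|&\le Ke^{\lambda\tau/3}|v|,&&v\in E^s(t).
\end{aligned}
\end{equation}
Let $\Omega_K$ be the event that $0$ is good. By the multiplicative ergodic theorem, $\mathbb P(\Omega_K)\to1$ as $K\to\infty$. Take any integer $n$ with
\begin{equation}\label{n}
e^{\lambda n/3}\ge4K^2 .
\end{equation}
From now on, only multiples of $n$ are counted as good times. By Birkhoff's theorem, they have a limiting frequency, which is positive almost surely on $\Omega_K$. This does not require the shift by $n$ to be ergodic.

\emph{The symbol.} On $\Omega_K$, let $t_1$ be the first positive good time and put $M=\int_0^{t_1}\ell\,dt$. The events $\Omega_K\cap\{t_1>jn\}$, $j\ge0$, become disjoint when each is shifted by $jn$. This gives Kac's inequality $\E[M;\Omega_K]\le n\,\E\ell(0)$. Let $m$ be the least nonnegative integer with
\begin{equation}\label{mesh}
\sqrt k\,2^{-m}\le\frac{e^{-3M}}{8K^2},
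\end{equation}
and let $U$ be the dyadic cube of side $2^{-m}$ that contains $\eta(0)$. Outside $\Omega_K$, set $m=0$ and let $U$ take one additional value. Then $\E m<\infty$, and so
\[
H(U)\le\log2+H(m)+H(Z^1)+(k\log2)\,\E m<\infty .
\]
Thus $U$ is a symbol. It depends on the future of the path, which Lemma \ref{l3} permits.

\emph{The set of compatible initial states.} Let $T=Nn$. On $\Omega_K$, let $0=t_0<t_1<\dots<t_L\le T$ be the good times in $[0,T]$, and let $Q_i$ be the cube that the symbol specifies at time $t_i$. Define
\[
\mathcal C=\{x:\ p(x|w(0))\le K,\ \ \varphi_{t_i,0}(x)\text{ is defined and lies in }Q_i\text{ for }0\le i\le L\}.
\]
Outside $\Omega_K$, put $\mathcal C=R^k$. The set $\mathcal C$ contains $\eta(0)$ and is determined by $\mathcal H=\Y_{0,T}\vee\sigma(U_0,\dots,U_N)$.

Let $\mu$ and $\mu'$ be the conditional laws of $\eta(0)$ given $w(0)$ and given $\mathcal H$, respectively. Then $\mathcal I_N(U)$ is the mean relative entropy of $\mu'$ with respect to $\mu$. Since $\mu'(\mathcal C)=1$ almost surely, this relative entropy is at least $-\log\mu(\mathcal C)$. Therefore
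\begin{equation}\label{info}
\mathcal I_N(U)\ge\E[-\log\mu(\mathcal C)].
\end{equation}

\emph{The volume of $\mathcal C$.} Fix a path in $\Omega_K$. Let $S_0$ be the intersection of $\mathcal C$ with a translate of $E^u(0)$, and put $S_i=\varphi_{t_i,0}(S_0)\subset Q_i$. For a vector $v$ at a good time, write $v=v^u+v^s$ according to the splitting at that time. We show by induction that every difference $v$ of two points of $S_i$ satisfies
\begin{equation}\label{cone}
|v^s|\le|v^u| .
\end{equation}
For $i=0$ we have $v^s=0$. Suppose that \eqref{cone} holds for some $i<L$. Write $\Phi_i=\Phi(t_{i+1},t_i)$, and let $g$ be the least singular value of $\Phi_i|_{E^u(t_i)}$. Since $t_{i+1}-t_i\ge n$, \eqref{good} and \eqref{n} give
\[
g\ge1/K,\qquad\|\Phi_i|_{E^s(t_i)}\|\le g/4 .
\]
Let $v$ be the difference of two points of $S_i$, and let $\bar v$ be the difference of their images in $S_{i+1}$. By Lemma \ref{l1} and \eqref{mesh},
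\[
\bar v=\Phi_iv+\Delta,\qquad|\Delta|\le\frac{|v|}{8K^2}\le\frac{|v^u|}{4K^2}.
\]
Because $t_{i+1}$ is good, both $|\Delta^u|$ and $|\Delta^s|$ are at most $|v^u|/(4K)\le g|v^u|/4$. It follows that
\[
|\bar v^s|\le\tfrac12g|v^u|\le\tfrac34g|v^u|\le|\bar v^u| ,
\]
which completes the induction.

The same bounds give $|\Phi_i^{-1}\bar v^u-v^u|\le|v^u|/4$, and hence $|v^u|\le2|\Phi_i^{-1}\bar v^u|$. Consequently the map
\[
\Phi_i^{-1}\pi_{t_{i+1}}\varphi_{t_{i+1},t_i}(x)\ \longmapsto\ \pi_{t_i}x,\qquad x\in S_i,
\]
is well defined and $2$-Lipschitz from $\Phi_i^{-1}\pi_{t_{i+1}}S_{i+1}$ onto $\pi_{t_i}S_i$. Both sets lie in $E^u(t_i)$. With $\vol_u$ denoting $k_u$-dimensional outer measure, we obtain
\[
\vol_u(\pi_{t_i}S_i)\le\frac{2^{k}}{\big|\det\Phi_i|_{E^u(t_i)}\big|}\,\vol_u(\pi_{t_{i+1}}S_{i+1}).
\]
Apply this for $i=0,\dots,L-1$, and note that $L\le N$. The projection $\pi_0$ acts on $S_0$ as a translation, and $\pi_{t_L}S_L$ has diameter at most $K$. Thus
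\[
\vol_u(S_0)\le\frac{2^{kN}K^k}{\big|\det\Phi(t_L,0)|_{E^u(0)}\big|}.
\]
The set $\mathcal C\subset Q_0$ has diameter at most one. By Fubini's theorem over the orthogonal complement of $E^u(0)$, its Lebesgue measure obeys the same bound. The density of $\mu$ is at most $K$ on $\mathcal C$, so
\begin{equation}\label{small}
-\log\mu(\mathcal C)\ge\log\big|\det\Phi(t_L,0)|_{E^u(0)}\big|-kN\log2-(k+1)\log K .
\end{equation}

\emph{Passage to the limit.} Almost surely on $\Omega_K$, the good times have a positive limiting frequency, which implies $t_L/T\to1$. Hence the right-hand side of \eqref{small}, divided by $T$, tends to $\Lambda-(k\log2)/n$. The left-hand side is nonnegative on the whole probability space. Fatou's lemma, \eqref{info}, and parts (i) and (iii) of Lemma \ref{l3} now give
\[
\frac J{2r}+h\ge\mathbb P(\Omega_K)\Big(\Lambda-\frac{k\log2}n\Big).
\]
Let $n\to\infty$ and then $K\to\infty$. \hfill$\Box$

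\subsection{Systems with Zero Entropy}

For the systems most often met in non-minimum phase design, the term $h$ is absent. For the class \eqref{affine}, we also exhibit an optimal estimator. It is the Kalman filter
\begin{align}
d\hat\eta&=(A_1\hat\eta+\phi_0)\,dt+r^{-1}PC_1^T\big[d\xi_\rho-(C_1\hat\eta+a)\,dt\big],&\hat\eta(0)&=0,\label{kf1}\\
\dot P&=A_1P+PA_1^T-r^{-1}PC_1^TC_1P,&P(0)&=I_k .\label{kf2}
\end{align}
This is the filter of \cite{bk16} with measurement weight $r$ and zero process weight, driven by the exact $\xi$. It runs alongside the loop and need not be a part of the controller.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold. Then $h=0$, and so $J=2r\Lambda$, in each of the following cases:
\begin{enumerate}
\item[(a)] $q$ is affine in $\eta$;
\item[(b)] $k=1$;
\item[(c)] there is a constant symmetric matrix $\Pi$, possibly indefinite, such that $\Pi q_\eta+q_\eta^T\Pi$ is positive definite at every point.
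\end{enumerate}
If the plant has the form \eqref{affine}, and $\E|\eta(0)|^2$ and $\E|C_1|^2$ are finite, then the filter \eqref{kf1}--\eqref{kf2} satisfies
\begin{equation}\label{attain}
\lim_{T\to\infty}\frac1T\int_0^T\E\,|C_1(\eta-\hat\eta)|^2\,dt=2r\Lambda .
\end{equation}
\end{theorem}

\begin{remark}
No bound on the solution of the Riccati equation is assumed in \eqref{attain}, and the stationary law need not be Gaussian.
\end{remark}

\begin{remark}
The number $\Lambda$ depends on the controller through the closed-loop motion, but it can often be bounded in terms of the plant alone. Suppose that $\Pi q_\eta+q_\eta^T\Pi\ge2\lambda_0\|\Pi\|I_k$ with $\lambda_0>0$, and that $\Pi$ has $k_0\ge1$ positive eigenvalues. Along the linearized internal dynamics, $v^T\Pi v$ grows at least like $e^{2\lambda_0t}$ for all nonzero initial vectors in a subspace of dimension $k_0$. So at least $k_0$ exponents are no smaller than $\lambda_0$, and $J\ge2rk_0\lambda_0$ for every controller that satisfies the assumptions. This bound holds even if the internal dynamics contract volume.
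\end{remark}

\subsection{Proof of Theorem 2}

(a) Fix $n$, $N$ and $\delta\le1$, and define the norm $|v|_*=\max_{0\le j<N}|\Phi(jn,0)v|_\infty$. The flow is affine, and $\Phi$ is determined by $w$. Given $w$ and the unit cubes $Z^1_0,\dots,Z^1_{N-1}$, the compatible values of $\eta(0)$ therefore lie in a ball of radius one in this norm. That ball is covered by at most $(3/\delta)^k$ balls of radius $\delta$. Each small ball is compatible with at most $3^{kN}$ sequences $Z^\delta_0,\dots,Z^\delta_{N-1}$. Hence
\[
H(Z^\delta_0,\dots,Z^\delta_{N-1}\,|\,\Y)\le NH(Z^1)+k\log(3/\delta)+kN\log3 .
\]
It follows that $h_n(Z^\delta)\le H(Z^1)+k\log3$. By Lemma \ref{l3}(ii), $nh$ obeys the same bound for every $n$, so $h=0$.

(b) Let $U$ be the interval that contains $\eta(0)$ in a partition of $R$ into $L$ intervals. A scalar flow preserves order. Given $w$, the sequence $U_0,\dots,U_{N-1}$ can therefore take at most $N(L-1)+1$ values, and $h_1(U)=0$. Apply Lemma \ref{l3}(ii) to a refining sequence of such partitions that generates the Borel sets.

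(c) Let $\eta$ and $\eta'$ be conditionally independent copies of the internal path given $\Y$. Since $\Y$ is invariant under time shifts, $(\eta,\eta',w)$ is stationary. Put $v=\eta-\eta'$ and $V=v^T\Pi v$. We have
\[
\dot v=\Big(\int_0^1q_\eta(\eta'+\theta v,w)\,d\theta\Big)v,
\]
so $\dot V\ge0$, with strict inequality whenever $v\ne0$. The variables $V(0)$ and $V(1)$ have the same law and satisfy $V(1)\ge V(0)$. They are thus equal almost surely, which forces $v(0)=0$. So the conditional law of $\eta(0)$ given $\Y$ is a point mass. Every symbol is then $\Y$-measurable, and $h=0$.

\medskip
We turn to \eqref{attain}. The estimate $C_1\hat\eta+a$ of $b_t$ is $\Y_{0,t}$-measurable. Its mean-square error is therefore at least $J=2r\Lambda$ at every $t$, and only an upper bound is needed.

Let $G_t=r^{-1}\int_0^t\Phi(\tau,0)^TC_1^TC_1\Phi(\tau,0)\,d\tau$. The solution of \eqref{kf2} is
\[
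P(t)=\Phi(t,0)(I_k+G_t)^{-1}\Phi(t,0)^T,
\]
and so $r^{-1}C_1PC_1^T$ is the derivative of $\log\det(I_k+G_t)$. With $\tilde\eta=\eta-\hat\eta$, It\^o's formula gives
\[
d(\tilde\eta^TP^{-1}\tilde\eta)=r^{-1}\big(C_1PC_1^T-|C_1\tilde\eta|^2\big)dt-2r^{-1/2}C_1\tilde\eta\,dW .
\]
Localize the martingale and use $\tilde\eta^TP^{-1}\tilde\eta\ge0$ to obtain
\begin{equation}\label{regret}
\frac1r\int_0^T\E|C_1\tilde\eta|^2dt\le\E|\eta(0)|^2+\E\log\det(I_k+G_T).
\end{equation}
Hadamard's inequality in the basis $v_1,\dots,v_k$ of Section \ref{s2} shows that
\[
\det(I_k+G_T)\le\frac1{\det[v_1,\dots,v_k]^2}\prod_{i=1}^k\Big(1+\max_{0\le t\le T}|\Phi(t,0)v_i|^2\,\frac1r\int_0^T|C_1|^2dt\Big).
\]
The integral grows at most linearly, by the ergodic theorem. Hence, almost surely,
\[
\limsup_{T\to\infty}\frac1T\log\det(I_k+G_T)\le2\Lambda .
\]
Moreover,
\[
0\le\frac1T\log\det(I_k+G_T)\le\frac kT\int_0^T\big(2\ell+r^{-1}|C_1|^2\big)dt,
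\]
and the averages on the right are uniformly integrable. So the same bound $2\Lambda$ holds for the upper limit of the expectations. Dividing \eqref{regret} by $T$ completes the proof. \hfill$\Box$

\subsection{Bode Inequality}

Theorem \ref{t1} also constrains the spectrum of the output. By It\^o's formula,
\begin{equation}\label{ito}
db_t=f_t\,dt+\sqrt r\,\beta_t\,dW,\qquad\beta=\frac{\partial b}{\partial\xi_\rho}+\frac{\partial b}{\partial z}F_1,
\end{equation}
where $f$ and $\beta$ are stationary. The derivatives are taken after substituting $u=\gamma(\xi,z)$, so $\beta$ includes any direct feedback of $\xi_\rho$. Let $S_y(\omega)$ be the density of the absolutely continuous part of the spectrum of $y$, normalized so that white noise of intensity $r$ has density $r$.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\E|\xi(0)|^2$, $\E f_0^2$ and $\E\beta_0^2$ be finite. Then
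\begin{equation}\label{bode}
\liminf_{\alpha\to\infty}\frac1\pi\int_0^\infty\frac{\alpha^2}{\alpha^2+\omega^2}\,\log\frac{\omega^{2\rho}S_y(\omega)}r\,d\omega\ \ge\ \E\beta_0+2(\Lambda-h).
\end{equation}
If the logarithm is integrable on $(0,\infty)$, the weight and the lower limit can be omitted.
\end{theorem}

The theorem covers unstable poles as well. Consider a plant $\dot\eta=q(\eta,u)$ whose sensor reads $c(\eta)$ plus white noise of intensity $r$. Passing the reading through an invertible first-order filter gives
\begin{equation}\label{sensor}
\dot\eta=q(\eta,u),\qquad d\xi=(c(\eta)-\xi)\,dt+\sqrt r\,dW,\qquad y=\xi .
\end{equation}
This has the form \eqref{p1}--\eqref{p3}, with the plant itself as the internal dynamics. Define $|\mathcal S(j\omega)|^2=(1+\omega^2)S_y(\omega)/r$, which is the ratio of the spectral density of the reading to that of the noise. For a linear loop, $|\mathcal S|$ is the magnitude of the sensitivity function.

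\begin{corollary}
Let the closed loop \eqref{sensor}, \eqref{ctrl} satisfy the conditions of Theorem \ref{t3}, and let $\log|\mathcal S|$ be integrable. Then
\begin{equation}\label{bode2}
\int_0^\infty\log|\mathcal S(j\omega)|\,d\omega\ge\pi(\Lambda-h).
\end{equation}
In the cases (a)--(c) of Theorem \ref{t2}, the right-hand side is $\pi\Lambda$.
\end{corollary}

This follows from \eqref{bode} because $\beta=-1$ and $\int_0^\infty\log(1+\omega^{-2})\,d\omega=\pi$.

\begin{remark}
For a linear plant and a stable linear controller, \eqref{bode2} holds with equality by \cite{freudenberg}, so the constant $\pi$ is sharp. Inequality \eqref{bode2} says that the waterbed effect persists in nonlinear loops, with $\Lambda-h$ in the role of the sum of the unstable poles.
\end{remark}

\subsection{Proof of Theorem 3}

The process $\xi_\rho$ has spectral density $S=\omega^{2\rho-2}S_y$. For $\alpha>0$, consider predicting
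\[
X_\alpha=\sqrt{2\alpha}\int_0^\infty e^{-\alpha t}\xi_\rho(t)\,dt
\]
at time zero. By the Szeg\H{o}--Krein theorem \cite[Ch.~4]{dym}, the least mean-square error of an affine predictor based on the past of $\xi_\rho$ is
\begin{equation}\label{szego}
\exp\Big(\frac2\pi\int_0^\infty\frac{\alpha}{\alpha^2+\omega^2}\log S(\omega)\,d\omega\Big).
\end{equation}
Indeed, the Wold decomposition shows that this error is the squared modulus of the outer spectral factor at the point $\alpha$, and \eqref{szego} is Poisson's formula for that number. Both are zero if the integral diverges to $-\infty$.

Let $D_\alpha=\E(X_\alpha-\E[X_\alpha|\Y_{-\infty,0}])^2$. This is at most \eqref{szego}. If $S$ is replaced by $r/\omega^2$, the expression \eqref{szego} equals $r/\alpha^2$. Therefore
\begin{equation}\label{compare}
\frac\alpha2\log\frac{\alpha^2D_\alpha}r\le\frac1\pi\int_0^\infty\frac{\alpha^2}{\alpha^2+\omega^2}\log\frac{\omega^2S(\omega)}r\,d\omega .
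\end{equation}

It remains to expand $D_\alpha$ for large $\alpha$. Integration by parts gives
\[
X_\alpha=\sqrt{2/\alpha}\,\big(\xi_\rho(0)+\sqrt r\,Y_1+Y_2\big),\qquad
Y_1=\int_0^\infty e^{-\alpha t}dW,\qquad Y_2=\int_0^\infty e^{-\alpha t}b_t\,dt .
\]
The variable $Y_1$ is independent of $\F_0$ and has mean zero and variance $1/(2\alpha)$. Hence
\begin{equation}\label{expand}
\frac\alpha2D_\alpha=\frac r{2\alpha}+2\sqrt r\,\E[Y_1Y_2]+\E\big(Y_2-\E[Y_2\,|\,\Y_{-\infty,0}]\big)^2 .
\end{equation}
By \eqref{ito}, $b_t$ is continuous in mean square, so $\alpha Y_2\to b_0$ in $L^2$. The last term of \eqref{expand} is thus $J/\alpha^2+o(\alpha^{-2})$. Equation \eqref{ito}, the It\^o isometry and the Cauchy--Schwarz inequality also give
\[
\Big|\E[Y_1b_t]-\sqrt r\,\E\beta_0\,\frac{1-e^{-\alpha t}}\alpha\Big|\le t\,\sqrt{\frac{\E f_0^2}{2\alpha}} .
\]
Multiplying by $e^{-\alpha t}$ and integrating, we find $\E[Y_1Y_2]=\sqrt r\,\E\beta_0/(2\alpha^2)+O(\alpha^{-5/2})$. Substitution in \eqref{expand} yields
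\[
\frac{\alpha^2D_\alpha}r=1+\frac2\alpha\Big(\E\beta_0+\frac Jr\Big)+o(1/\alpha).
\]
So the left-hand side of \eqref{compare} tends to $\E\beta_0+J/r$, which equals $\E\beta_0+2(\Lambda-h)$ by Theorem \ref{t1}. The last statement of the theorem follows by dominated convergence. \hfill$\Box$

\section{Example}\label{s4}

Let $|\kappa|<1$ and take
\begin{equation}\label{ex}
\dot\eta=\xi+\eta\cos\xi+\kappa\sin\eta,\qquad d\xi=(\xi^2+\eta+u)\,dt+\sqrt r\,dW,\qquad y=\xi .
\end{equation}
For $\kappa=0$ this is the example of \cite{bk16} with a disturbance added. For $\kappa\ne0$ it lies outside the class \eqref{affine}. The zero dynamics $\dot\eta=\eta+\kappa\sin\eta$ are unstable in both cases.

Here $b-\eta$ is a known signal, so $J$ is the least error in estimating $\eta$ itself. By the ergodic theorem, the only exponent is $\E[\cos y+\kappa\cos\eta]$. For every controller that satisfies Assumptions \ref{a1}--\ref{a3}, Theorem \ref{t2}(b) gives
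\begin{equation}\label{exJ}
\min_{\hat\eta}\E(\eta-\hat\eta)^2=2r\max\big\{0,\ \E[\cos y+\kappa\cos\eta]\big\},
\end{equation}
where the minimum is over all causal estimators. Since $\cos y\ge1-y^2/2$, every such controller and estimator obey
\[
\E(\eta-\hat\eta)^2+r\,\E y^2\ge2r(1-|\kappa|).
\]
Tight regulation of the output thus excludes accurate estimation of the internal state.

We now check that the assumptions can be met for every $r>0$. Combine the state feedback of \cite{bk16}, modified for the term $\kappa\sin\eta$, with a reduced-order observer:
\begin{align*}
\hat\eta&=z+2\xi,\\
u&=-4\hat\eta-3\xi-\xi^2-2\hat\eta\cos\xi-2\kappa\sin\hat\eta,\\
\dot z&=7\xi+6\hat\eta+5\hat\eta\cos\xi+5\kappa\sin\hat\eta .
\end{align*}
In the variables $\eta$, $\zeta=\xi+2\eta$ and $\tilde\eta=\eta-\hat\eta$, the closed loop reads
\begin{align*}
\dot\eta&=\zeta+(\cos\xi-2)\eta+\kappa\sin\eta,\\
d\zeta&=\big[-\zeta-\eta+(4+2\cos\xi)\tilde\eta+2\kappa(\sin\eta-\sin\hat\eta)\big]dt+\sqrt r\,dW,\\
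d\tilde\eta&=\big[(\cos\xi-2)\tilde\eta+\kappa(\sin\eta-\sin\hat\eta)\big]dt-2\sqrt r\,dW .
\end{align*}
Let $\mathcal L$ be its generator, and let $V=\eta^2+\zeta^2+c_0\tilde\eta^2$ with $c_0=64/(1-|\kappa|)$. Then
\[
\mathcal LV\le-2(1-|\kappa|)\eta^2-2\zeta^2+16|\zeta||\tilde\eta|-128\tilde\eta^2+(1+4c_0)r\le-c_1V+c_2
\]
for some positive constants $c_1$ and $c_2$. Because the noise is additive, every positive integer power of $V$ satisfies an inequality of the same kind. Hence there is an ergodic invariant probability measure with finite moments of all orders \cite{khasminskii}, and Assumption \ref{a2} holds.

For Assumption \ref{a3}, use the coordinates $(\eta,\xi,z)$, in which the noise acts along $\partial/\partial\xi$. Repeated brackets of this field with the drift are the derivatives of the drift with respect to $\xi$. For fixed $\eta$ and $z$, the right-hand sides of the equations for $\eta$ and $z$ are analytic in $\xi$. No nontrivial linear combination of them is constant, since only the second contains $\xi\cos\xi$ and the first is not constant. Their derivatives of positive order therefore span $R^2$ at every point. So H\"ormander's condition holds, the invariant measure has a smooth density, and \eqref{exJ} applies.

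\section{Conclusions}\label{s5}

For stationary ergodic output feedback loops that satisfy moment conditions and a density condition, we showed that the virtual output of a nonlinear system in normal form can be estimated with mean-square error $2r(\Lambda-h)$ and no less. The formula contains the linear limit imposed by right-half-plane zeros and Pesin's entropy formula as extreme cases. The entropy term vanishes for affine, scalar, and globally hyperbolic internal dynamics. With additional second moments, a Kalman filter attains the limit for systems that are affine in the internal state, and the output spectrum obeys a Bode inequality. We assumed the existence of the stationary loop, and the optimal filter uses exact output derivatives. How closely a high-gain observer of finite bandwidth can approach the limit remains to be studied.

\end{document}
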